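\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title[Berry--Esseen theorem for Toeplitz $XX'$ matrices]{A Berry--Esseen theorem for linear eigenvalue statistics of Toeplitz $XX'$ matrices at all aspect ratios}
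\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a real $n\times p$ Toeplitz matrix, symmetric or non-symmetric, whose inputs are independent and standardized and have bounded fourth moments. We study linear eigenvalue statistics of a centred and rescaled $TT'$, for $C^7$ test functions whose derivatives grow polynomially. When the variance is bounded below, we show that the Kolmogorov distance to the Gaussian law is $O(n^{-1/2}+L)$, uniformly in $p\ge n$, where $L$ is a Lindeberg ratio of the squared inputs. For i.i.d.\ inputs this gives the central limit theorem under four moments and the rate $n^{-1/2}$ under six. We also determine exactly when the limiting variance vanishes, including the case $p/n\to\infty$. Examples show that neither moment condition can be lowered and that neither term of the bound can be removed. The proofs use Stein's method and Schatten norm estimates.
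\end{abstract}

\maketitle

\section{Introduction and main results}

If a symmetric matrix $M$ has eigenvalues $\lambda_1,\dots,\lambda_n$ and $\phi$ is a test function, then
\[
\Tr\phi(M)=\sum_{i=1}^n\phi(\lambda_i)
\]
is called a linear eigenvalue statistic of $M$. For sample covariance matrices, Gaussian limits were found by Jonsson \cite{Jon} and by Bai and Silverstein \cite{BS}. Rates of convergence came much later; see Bao and He \cite{BH} for Wigner matrices and Cui, Hu, Bai and Hu \cite{CHBH} for sample covariance matrices.

For square Toeplitz matrices the first central limit theorem is due to Chatterjee \cite{Ch09}. His general inequality gives a rate in total variation. It needs an entire test function and inputs that are smooth functions of Gaussians, and it involves the operator norm, which costs powers of $\log n$ for Toeplitz matrices. Adhikari and Saha \cite{AS} and Rajasekaran \cite{Raj} applied it to other Gaussian patterned matrices. Liu, Sun and Wang \cite{LSW} treated polynomial test functions and independent inputs with all moments bounded, without a rate. For patterned matrices with time-dependent inputs, see \cite{KMS26}.

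For a rectangular Toeplitz matrix $T$, the limiting spectral distribution of $TT'$ was obtained by Bose, Gangopadhyay and Sen \cite{BGS}. The work closest to ours is that of Kiran Kumar, Maurya and Saha \cite{KMS}. Their Theorem 1 says that $n^{-1/2}(\Tr Q(TT')-\E\Tr Q(TT'))$ has a Gaussian limit if $Q$ is a polynomial, all moments of the inputs are bounded, and $p/n\to\lambda\in(0,\infty)$. The variance is computed for inputs with a common fourth moment. In this article we reduce the moment assumption to four moments, remove the condition on $p/n$, and allow smooth test functions. We also prove a rate of convergence of optimal order and decide when the limit is degenerate.

\medskip
\noindent\textbf{Toeplitz matrix:} Transposition preserves both the Toeplitz structure and the non-zero singular values, so we take $n\le p$. For $x\in\R^J$ let $A(x)=\sum_{j\in J}x_jD_j$, where the $n\times p$ matrices $D_j$ are of one of the following types.
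\begin{enumerate}[(I)]
\item \emph{Symmetric:} $J=\{0,\dots,p-1\}$ and $D_j(i,k)=\one\{|i-k|=j\}$.
\item \emph{Non-symmetric:} $J=\{1-p,\dots,n-1\}$ and $D_j(i,k)=\one\{i-k=j\}$.
\end{enumerate}
In either type the index $0$ may be deleted from $J$, which gives the zero diagonal of \cite{KMS}. For an input sequence $a$, the random Toeplitz matrix is $T=A(a)/\sqrt n$. Reversing the rows in type (II) gives a Hankel matrix with the same singular values, so our results hold for Hankel matrices too. Put
\[
\rho=\sqrt{p/n},\qquad W(x)=\frac{A(x)A(x)'-pI}{\sqrt{np}},\qquad S(x)=\frac1{\sqrt n}\Tr f(W(x)).
\]
Then $TT'=\rho^2I+\rho W(a)$. If $p/n$ is bounded, passing to $W$ is only an affine change of the test function. If $p/n\to\infty$, it is the scaling under which the spectrum has a non-trivial limit \cite{BGS}. The test function belongs to
\[
\mathcal F_N=\{f\in C^7(\R):\ |f^{(r)}(w)|\le N(1+|w|)^N\text{ for }0\le r\le7\}
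\]
for some positive integer $N$.

\medskip
\noindent\textbf{Assumption I.} The $a_j$, $j\in J$, are independent real random variables with $\E a_j=0$, $\E a_j^2=1$ and $\kappa_j:=\E a_j^4\le K$.

\medskip
The centring and the variance are expressed through a vector $z$ of independent standard Gaussians:
\begin{gather*}
m=\E S(z),\qquad h_j=\tfrac12\E\,\partial_j^2S(z)=\tfrac12\Cov(S(z),z_j^2),\\
v=\Var\Big(S(z)-\sum_jh_jz_j^2\Big)=\Var S(z)-2\sum_jh_j^2,\qquad \sigma^2=v+\sum_j(\kappa_j-1)h_j^2.
\end{gather*}
We centre by $m$ because $\E S(a)$ need not exist. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $2\le n\le p$ and $f\in\mathcal F_N$, and let Assumption I hold. If $\sigma\ge\sigma_0>0$, then
\[
d_{n,p}:=\sup_{u\in\R}\Big|\PP\Big(\frac{S(a)-m}{\sigma}\le u\Big)-\Phi(u)\Big|\le C\Big(\frac1{\sqrt n}+L\Big),\qquad L=\frac1p\sum_{j\in J}\E\Big[a_j^4\min\Big(1,\frac{a_j^2}{\sqrt p}\Big)\Big].
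\]
Here $\Phi$ is the standard normal distribution function, and $C$ depends only on $K$, $N$ and $\sigma_0$.
\end{theorem}

The term $L$ corresponds to the classical bound \cite{Fel} for the sum of the variables $a_j^2$. The next theorem says when $\sigma$ stays away from zero. Let $\mathcal T_n=n^{-1/2}(z_{|i-k|}\one\{i\ne k\})_{i,k\le n}$, and let $\gamma$ be its limiting spectral distribution \cite{BDJ,HM}.

\begin{theorem}\label{thm:var}
Fix the type of matrix and $f\in\mathcal F_N$. Let $n\to\infty$ with $p\ge n$ and $p/n\to\lambda\in[1,\infty]$. Then $v$ and $\sum_jh_j^2$ have finite limits $v_\lambda(f)$ and $u_\lambda(f)$, and the following hold.
\begin{enumerate}[(i)]
\item $v_\lambda(f)=0$ if and only if $f$ is affine on $(-\sqrt\lambda,\infty)$. In that case $u_\lambda(f)\ge b^2/2$, where $b$ is the slope.
\item $v_\infty(f)=\lim_nn^{-1}\Var\Tr f(\mathcal T_n)$ and $u_\infty(f)=(\int f'\,d\gamma)^2$.
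\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption I hold and let the family $\{a_j^4\}$ be uniformly integrable, as it is for i.i.d.\ inputs with a finite fourth moment.
\begin{enumerate}[(i)]
\item Suppose $f\in\mathcal F_N$ is not affine on $(-1,\infty)$. Then $\sup_{p\ge n}d_{n,p}\to0$ as $n\to\infty$. If also $\sup_j\E|a_j|^q<\infty$ for some $q\in(4,6]$, then $d_{n,p}\le C(n^{-1/2}+p^{-(q-4)/4})$ for all large $n$ and all $p\ge n$.
\item Suppose $\kappa_j=\kappa$ for all $j$, $\phi\in\mathcal F_N$ and $p/n\to\lambda\in(0,\infty)$. Let $T_z=A(z)/\sqrt n$. Then
\[
\frac1{\sqrt n}\big[\Tr\phi(TT')-\E\Tr\phi(T_zT_z')\big]\xrightarrow{\,d\,}\mathcal N(0,\sigma_\phi^2).
\]
The variance vanishes exactly when $\phi$ is constant on $[0,\infty)$, or $\phi$ is affine there and $\kappa=1$. If all moments of the inputs are bounded, one may centre by $\E\Tr\phi(TT')$ instead.
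\end{enumerate}
\end{corollary}

Part (ii) contains Theorem 1 of \cite{KMS}. The next theorem shows that the moment conditions and the rates are sharp.

\begin{theorem}\label{thm:sharp}
Let the $a_j$ be i.i.d.\ with mean $0$ and variance $1$.
\begin{enumerate}[(i)]
\item Let $f(w)=w$ and $\E a_1^4=\infty$. Then no choice of centring makes $S(a)$ tight as $p\to\infty$.
\item Let $f(w)=w$ and let $p$ be large. If $s^q\PP(|a_1|>s)$ has a finite positive limit for some $q\in(4,6)$, then $d_{n,p}\ge cp^{-(q-4)/4}$. If $a_1$ is Gaussian, then $d_{n,p}\ge cp^{-1/2}$.
\item Let $f(w)=w^2$ and let $a_1$ be Gaussian. Then $\liminf_{p\to\infty}d_{n,p}\ge cn^{-1/2}$ for all large $n$.
\end{enumerate}
Here $c>0$ does not depend on $n$ or $p$.
\end{theorem}

\begin{remark}
The limit in Corollary \ref{cor}(ii) is Gaussian also when $a_0$ is random. For that case the arXiv version of \cite{KMS} states, without proof, a limit with an extra term linear in $a_0$. No such term occurs; for instance, $a_0$ changes $\Tr TT'$ only by $a_0^2\min(n,p)/n$. We do not treat the complex and the time-dependent models of \cite{KMS}.
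\end{remark}

The proof of Theorem \ref{thm:main} follows the second order Poincar\'e strategy of \cite{Ch09}, in the discrete form of \cite{Ch08,LP}. We also use a sign argument for the Kolmogorov distance from \cite{ET,LP,SZ}, and a recursive inequality of the kind used in \cite{Bol}. The estimates specific to our model are Lemmas \ref{lem:mom}--\ref{lem:hess}. They are uniform in $p/n$, and they avoid logarithms because they use Schatten norms of finite order. The positivity proof in Theorem \ref{thm:var} builds approximate eigenvectors at a single frequency; for this view of random Toeplitz matrices, compare \cite{SV}.

Section \ref{sec:pre} collects the basic estimates, and Section \ref{sec:mv} computes the mean and the variance. Theorem \ref{thm:main} is proved in Section \ref{sec:stein}, Theorem \ref{thm:var} and Corollary \ref{cor} in Section \ref{sec:lim}, and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}.

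\section{Preliminaries}\label{sec:pre}

We may assume $4\le n\le p$. Set $X=A/\sqrt p$, so that $XX'=I+W/\rho$, and
\[
\tau=p^{1/4},\qquad\eps=(np)^{-1/4},\qquad\eta=\frac1{p\sqrt n}.
\]
We often use
\[
p^{-1/2}\le\eps\le n^{-1/2},\qquad\tau\eps\le1,\qquad\sqrt n\,\eps^2=p^{-1/2},\qquad\eta=\eps^2p^{-1/2}=\sqrt n\,\eps^4.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. For a matrix with $n$ rows or $n$ columns, let $\|Y\|_{(q)}=(n^{-1}\Tr(YY^*)^{q/2})^{1/q}$. These norms increase with $q$ and satisfy H\"older's inequality. In Sections \ref{sec:pre}--\ref{sec:stein}, constants depend only on $K$, $N$, $\sigma_0$ and the exponents involved.

Call two indices \emph{near} if $|j-k|<n$, and \emph{far} otherwise. We have $|J|\le2p$ and $\|D_j\|\le2$, and $D_jD_k'=0$ for far indices. Hence
\[
\partial_jW=\sum_{k\text{ near }j}x_kB_{jk},\qquad B_{jk}=\partial_j\partial_kW=\eps^2(D_jD_k'+D_kD_j'),\qquad\|B_{jk}\|\le8\eps^2.
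\]

\begin{lemma}\label{lem:D}
We have $\|\sum_jD_jD_j'-pI\|\le n$. For an $n\times p$ matrix $Y$ put $\Pi Y=n^{-1}\sum_j\Tr(YD_j')D_j$. Then, for $c\in\R^J$ and $q\ge1$,
\[
\sum_j(\Tr YD_j')^2\le2n^2\|Y\|_{(2)}^2,\qquad\|A(c)\|_{(2)}^2\le2|c|^2,\qquad\|\Pi Y\|_{(q)}\le6\|Y\|_{(q)}.
\]
\end{lemma}

\begin{proof}
All entries of $\sum_jD_jD_j'-pI$ have modulus at most $1$, which gives the first bound. The $D_j$ have disjoint supports of size at most $2n$, which gives the next two.

Extend $Y$ by zero. The maps $Y\mapsto(Y(i+s,k+s))_{i,k}$ and $Y\mapsto(Y(s-i,s-k))_{i,k}$ multiply $Y$ on both sides by contractions, and each is non-zero for fewer than $2n$ values of $s$. The map $\Pi$ is $n^{-1}$ times the sum of the first family in type (II), and of both families in type (I), minus $0$, $1$ or $2$ times the contraction $Y\mapsto n^{-1}\Tr(YD_0')D_0$.
\end{proof}

\subsection{Truncation and moment bounds}

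We truncate the inputs without changing their first two moments.

\begin{lemma}\label{lem:trunc}
Let $t_j=\E a_j^4\one\{|a_j|>\tau\}$. There are independent variables $x_j$ with $|x_j|\le\tau$, $\E x_j=0$, $\E x_j^2=1$ and
\[
\PP(x_j\ne a_j)\le2t_j/p,\qquad|\E x_j^4-\kappa_j|\le(K+3)t_j,\qquad p^{-3/2}\sum_j\E x_j^6\le2L.
\]
If $a_j$ is symmetric, so is $x_j$.
\end{lemma}

\begin{proof}
Drop the index $j$ and put $\mu_r=\E a^r\one\{|a|>\tau\}$. Let
\[
c=\frac{\tau^2-1}{\tau^2-1+\mu_2-\tau^2\mu_0}\in(0,1].
\]
On $\{|a|\le\tau\}$ let $x=a$ with probability $c$. On the remaining event, which has probability $w=1-c(1-\mu_0)$, let $x=\pm\tau$. The choice of $c$ gives $w\tau^2=1-c+c\mu_2$, that is, $\E x^2=1$. Since $c|\mu_1|\le c\mu_2/\tau\le w\tau$, the sign can be randomized so that $\E x=0$. Finally $1-c\le\mu_2\le t/\tau^2$, so $w\le2t/\tau^4$. The three bounds follow.
\end{proof}

\begin{definition}
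A random vector $x$ is \emph{regular} if its coordinates are independent, $|x_j|\le\tau$, $\E x_j=0$, $\E x_j^2=1$ and $\E x_j^4\le K'$. The constant $K'=K'(K)$ is chosen so that the truncations of $a$ and $z$ are regular. We write $x^{j\to s}$ for $x$ with its $j$-th coordinate \emph{frozen} at the value $s$. A vector is \emph{admissible} if it arises from a regular one by freezing at most two coordinates at values in $[-\tau,\tau]$.
\end{definition}

Let $\bar z$ be the truncation of $z$. Then $\PP(\bar z\ne z)=O(p^{-r})$ for every $r$, and all functions considered below are bounded by $C(p+|x|)^C$. Their moments at $z$ and at $\bar z$ therefore agree up to $O(p^{-r})$, and we pass between the two without comment.

\begin{lemma}\label{lem:mom}
Let $q$ be a non-negative integer.
\begin{enumerate}[(i)]
\item If $x$ is regular, then $\|\E W^q\|+\|\E X'W^qX\|\le C$.
\item If $x$ is admissible and $q\ge2$ is even, then $\E\|W\|_{(q)}^q\le C$ and $\E\|\partial_jW\|_{(q)}^q\le C\eps^q$.
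\item Put $\xi_j=p^{-1/2}+\|\partial_jW\|_{(4)}$. If $x$ is admissible and its frozen values at indices near $j$ have modulus at most $s$, then $\|\xi_j\|_4\le C(1+s)p^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:D},
\begin{equation}\label{eq:W0}
W=W_0+\eps^2\sum_{j\text{ near }k}(x_jx_k-\delta_{jk})D_jD_k',
\end{equation}
where $W_0$ is deterministic and $\|W_0\|\le1$. Expand the products and bound each deterministic matrix by its norm. Encode a term by a multigraph. Its vertices are the distinct indices, it has an edge for each factor $x_jx_k-\delta_{jk}$, and it has a mark for each variable coming from $X$ or $X'$. An edge has weight $\eps^2$ and a mark has weight $p^{-1/2}$. The expectation factorizes over the components. It vanishes if some index occurs only once, or if some component is a single unmarked loop.

Consider any other component, with $\nu$ vertices, $e$ edges and $g\le2$ marks. Let $d_i\ge2$ be the numbers of occurrences of its indices. Put $D=\sum d_i=2e+g$ and $D_4=\sum\min(d_i,4)$. The component has at most $2p(2n)^{\nu-1}$ labellings, and its expectation is at most $C\tau^{D-D_4}$ in modulus. So it contributes at most
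\[
Cpn^{\nu-1}\tau^{D-D_4}\eps^{2e}p^{-g/2}=Cn^{\nu-1-e/2}p^{1-(D_4+g)/4}.
\]
We have $D\ge4,3,2$ for $g=0,1,2$ respectively, so $D_4+g\ge4$. Since $p\ge n$, the contribution is at most $Cn^{\nu-(D+D_4)/4}$. This is bounded because $D\ge D_4\ge2\nu$.

(ii), (iii) First let $x$ be regular. The bound on $W$ follows from (i). Also
\[
\E\|\partial_jW\|_{(q)}^q\le(8\eps^2)^q\sum_{k_1,\dots,k_q\text{ near }j}|\E x_{k_1}\cdots x_{k_q}|.
\]
An index occurring $d\ge2$ times contributes at most $2n\tau^{d-2}\le2\eps^{-d}$ to the sum, which gives $C\eps^q$. For $q=4$ the sum is $O(n^2)$, which gives $Cp^{-2}$.

Freezing adds to $x$ a vector $y$ with at most two non-zero coordinates, each of modulus at most $2\tau$. This changes $\partial_jW$ by $\sum_ky_kB_{jk}$, and $W$ by $\sum_ky_k\partial_kW+\frac12\sum_{k,l}y_ky_lB_{kl}$. Now (ii) follows from $\tau\eps\le1$. For (iii), use $\eps^2\le p^{-1/2}$ and $\|y_k\|_4\le C+s$ for $k$ near $j$.
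\end{proof}

\subsection{Derivatives of the trace}

From $\partial_kS=n^{-1/2}\Tr f'(W)\partial_kW$ we get
\begin{equation}\label{eq:grad}
\partial_kS=\frac2n\Tr\big(f'(W)XD_k'\big).
\end{equation}
The letter $Z$ denotes a non-negative function of $x$ each of whose moments is bounded uniformly over admissible $x$. For a list $\alpha=(j_1,\dots,j_r)$ of indices, call $j$ \emph{isolated} if it occurs an odd number of times and all other indices in $\alpha$ are far from $j$.

\begin{lemma}\label{lem:der}
We have
\[
|\partial^\alpha S|\le Z\sqrt n\,\eps^r\quad(1\le r\le6),\qquad|\nabla\partial^\alpha S|\le Z\eps^r\quad(0\le r\le3).
\]
If $j$ is isolated, one factor $\eps$ may be replaced by $\xi_j$. In the first bound this may be done for two isolated indices at once.
\end{lemma}

\begin{proof}
Write $f'(w)=(w+\ii)^{N+1}g(w)$. Then $g,\dots,g^{(6)}\in L^2$, so $\int(1+|t|)^5|\hat g(t)|\,dt<\infty$. By Duhamel's formula, the $l$-th derivative of $W\mapsto e^{\ii tW}$ in directions $Y_1,\dots,Y_l$ is $(\ii t)^l$ times an average of products of the $Y_i$ and unitary matrices. The Leibniz rule and H\"older's inequality give, for $l\le5$ and $\sum1/q_i<1/q\le1$,
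\begin{equation}\label{eq:duh}
\|\dd^lf'(W)[Y_1,\dots,Y_l]\|_{(q)}\le C(1+\|W\|_{(q_0)})^{N+1}\prod_i\|Y_i\|_{(q_i)}
\end{equation}
with $q_0$ sufficiently large.

Since $W$ is quadratic in $x$, the derivative $\partial^\alpha S$ is a sum over the partitions of $\alpha$ into singletons and pairs. The term of a partition with $l$ blocks is
\[
n^{-1/2}\Tr\big(\dd^{l-1}f'(W)[Y_1,\dots,Y_{l-1}]\,Y_l\big),
\]
where $Y_i=\partial_jW$ for a singleton and $Y_i=B_{jk}$ for a pair. This expression is symmetric in the $Y_i$. The first bound follows from \eqref{eq:duh} and Lemma \ref{lem:mom}(ii). If $j$ is isolated, every non-zero term has a factor $\partial_jW$. We may use the exponent $4$ for two such factors and large exponents for the rest.

Applying $\partial_k$ to a term gives
\[
\frac2n\Tr(MXD_k')+\frac2{n\sqrt p}\sum_{i:\,Y_i=\partial_{j(i)}W}\Tr(M_iD_{j(i)}D_k').
\]
Here $M=\dd^lf'(W)[Y_1,\dots,Y_l]$, and $M_i$ is the derivative of order $l-1$ with $Y_i$ omitted. By Lemma \ref{lem:D}, the Euclidean norm over $k$ is at most
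\[
C\|M\|_{(3)}\|X\|_{(6)}+Cp^{-1/2}\sum_i\|M_i\|_{(2)}.
\]
Now use \eqref{eq:duh}, $\|X\|_{(6)}^2\le1+\|W\|_{(3)}$ and $p^{-1/2}\le\min(\eps,\xi_j)$. The exponent $4$ is available for one factor of $M$. For $r=0$ use \eqref{eq:grad} directly.
\end{proof}

\begin{lemma}\label{lem:hess}
Let $x$ and $y$ be regular, with any joint law, and let $c\in\R^J$ be deterministic. Then
\[
\|\nabla^2S(x)\nabla S(y)\|_2\le Cn^{-1/2},\qquad\|\nabla^2S(x)c\|_2\le Cn^{-1/2}|c|.
\]
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:grad} in an arbitrary direction $c$, and put $Y=A(c)X'+XA(c)'$. Lemma \ref{lem:D} gives
\[
|\nabla^2S\,c|\le Cn^{-1/2}\big(\|\dd f'(W)[Y]X\|_{(2)}+\|f'(W)A(c)\|_{(2)}\big).
\]
In an eigenbasis of $W$, the map $\dd f'(W)$ multiplies entries by divided differences of $f'$, and $XX'$ is diagonal. With $P=(I+W^2)^{N+1}$ we obtain
\begin{equation}\label{eq:hess}
|\nabla^2S\,c|\le Cn^{-1/2}\big(\|PA(c)X'P\|_{(2)}+\|PA(c)\|_{(2)}\big).
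\end{equation}
For $c=\nabla S(y)$, formula \eqref{eq:grad} says that $A(c)=2\Pi\big(f'(W(y))X(y)\big)$. The first claim follows from H\"older's inequality and Lemmas \ref{lem:D} and \ref{lem:mom}.

For deterministic $c$ put $Q=X'P^2X$. Then
\[
n\|PA(c)X'P\|_{(2)}^2=\Tr\big(P^2A(c)QA(c)'\big)\le\tfrac12\Tr\big(A(c)'P^4A(c)\big)+\tfrac12\Tr\big(A(c)Q^2A(c)'\big).
\]
Since $Q^2=X'P^4(I+W/\rho)X$, Lemma \ref{lem:mom}(i) bounds $\|\E P^4\|$ and $\|\E Q^2\|$. So the expectation of the right side is at most $Cn|c|^2$. The last term of \eqref{eq:hess} is bounded in the same way by $\|\E P^2\|$.
\end{proof}

\subsection{Variance inequalities}

Let $(\omega_k)_{k\in J}$ be independent. Let $x$ and $y$ be regular vectors such that $x_k$ and $y_k$ are functions of $\omega_k$. Write $\E_k$ for integration over $\omega_k$, and $\Delta_kU$ for the change in $U$ when $\omega_k$ is replaced by an independent copy. Put
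\[
\tn U^2=\E U^2+\sum_k\E(\Delta_kU)^2.
\]

\begin{definition}
A $C^2$ function $G$ of a regular vector $x$ has \emph{size} $\beta$ if $|\E G|\le\beta$, $\|\nabla G\|_4\le\beta$, and $\|\partial_k^2G(x^{k\to s})\|_4\le\beta p^{-1/2}$ for all $k\in J$ and $|s|\le\tau$.
\end{definition}

\begin{lemma}\label{lem:ES}
\begin{enumerate}[(i)]
\item For a $C^2$ function $G$ of $x$,
\[
2\Var G\le\sum_k\E(\Delta_kG)^2\le C\|\nabla G\|_2^2+C\sum_k\sup_{|s|\le\tau}\|\partial_k^2G(x^{k\to s})\|_2^2.
\]
The same holds for a function of $(x,y)$, if the supremum runs over the values of $(x_k,y_k)$ and over all second derivatives in these two variables.
\item Let $G$ and $H$ have size $1$, each being a function of $x$ or of $y$. Then
\[
\|G\|_4+\tn G+\tn{GH}+\tn{\,G|H|\,}\le C.
\]
\item If $\E_jU_j=0$ for all $j$, then $\E(\sum_jU_j)^2\le\sum_j\E\tn{U_j}_j^2$, where $\tn\cdot_j$ is computed with $\omega_j$ held fixed.
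\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inequality is that of Efron and Stein. For the second, let $\hat x_k$ be the resampled value and let $G_k=\partial_kG(x^{k\to0})$, which is independent of $(x_k,\hat x_k)$. Use Taylor's formula with integral remainder and the bound on the fourth moments. It shows that $\Delta_kG-(x_k-\hat x_k)G_k$ and $\partial_kG-G_k$ are both bounded in $L^2$ by $C$ times the $k$-th supremum. This proves the claim, and the proof for two variables is the same.

(ii) Define $H_k$ like $G_k$, and let $H^k$ be $H$ with its $k$-th argument set to $0$. Put
\[
u_k=\|G_k\|_4+\|H_k\|_4+p^{-1/4},\qquad\Lambda=1+\|H\|_4.
\]
Since $\|G_k-\partial_kG\|_4\le Cp^{-1/2}$, and likewise for $H$, we have $\sum_ku_k^4\le C$.

Condition on $\omega_k$ and its copy. Let $\nu\le C\tau$ be $1$ plus the sum of the moduli of $x_k$, $y_k$ and their copies. In conditional $L^4$,
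\[
\Delta_kG=(x_k-\hat x_k)G_k+O(\nu^2p^{-1/2}),\qquad\partial_kG=G_k+O(\nu p^{-1/2}),\qquad H=H^k+O(\nu u_k).
\]
Here we took $G$ to be a function of $x$ and used $\nu p^{-1/2}\le Cu_k$. In particular $\|H^k\|_4\le C\Lambda$. Multiplying, we find that
\[
H\Delta_kG-(x_k-\hat x_k)G_kH^k\qquad\text{and}\qquad H\partial_kG-G_kH^k
\]
are $O(\nu^2(u_k^2+\Lambda p^{-1/2}))$ in conditional $L^2$. Since $\E\nu^4\le C$,
\[
\sum_k\E H^2(\Delta_kG)^2\le C\,\E H^2|\nabla G|^2+C\sum_k(u_k^4+\Lambda^2/p)\le C\Lambda^2.
\]
Taking $H=G$ and applying the Efron--Stein inequality gives $\Var G^2\le C(1+\|G\|_4)^2$. By (i), $\tn G\le C$. Hence $\|G\|_4\le C$, and likewise $\Lambda\le C$. The bounds on the products follow from the last display and its version with $G$ and $H$ interchanged, because $\omega_k$ and its copy are exchangeable.

(iii) The projections $1-\E_k$ commute. So for $j\ne k$,
\[
\E U_jU_k=\E\big[(1-\E_k)U_j\cdot(1-\E_j)U_k\big]\le\tfrac14\E(\Delta_kU_j)^2+\tfrac14\E(\Delta_jU_k)^2.\qedhere
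\]
\end{proof}

\section{Mean and variance for truncated entries}\label{sec:mv}

In this section $x$ is regular. We use Lindeberg's replacement method in the following form. Let $G$ be a $C^3$ function, possibly vector valued. Replace $x_k$ by another variable such that the vector stays regular. By Taylor's formula, $\E G$ changes by at most
\begin{equation}\label{eq:lind}
C\sup_{|s|\le\tau}(1+|s|)^{-1}\|\partial_k^3G(x^{k\to s})\|_1.
\end{equation}
The factor $(1+|s|)^{-1}$ is allowed because the fourth moments are bounded.

\begin{proposition}\label{prop:part}
Let $g_j=\partial_jS(x^{j\to0})$. Then
\[
|h_j|+\|g_j\|_2\le Cp^{-1/2},\qquad\|\partial_j^3S(x^{j\to0})\|_2\le C\eta.
\]
Moreover $g_j$ has size $C\eps$, and $\partial_j^2S(x^{j\to s})-2h_j$ has size $C\eps^2$ for $|s|\le\tau$.
\end{proposition}

\begin{proof}
The bound on $h_j$ follows from Lemma \ref{lem:der}. Let $G_r=\partial_j^rS(x^{j\to0})$, and first let $r\in\{1,3\}$. Since $S$ is even, $G_r$ has mean zero at $\bar z$. Pass from $\bar z$ to $x$ one coordinate at a time. If $k$ is far from $j$, both indices are isolated in $\partial_k^3\partial_j^r$. By Lemmas \ref{lem:der} and \ref{lem:mom}(iii), the quantity \eqref{eq:lind} is then at most $C\sqrt n\,\eps^{r+1}/p$. For each of the at most $2n$ near indices it is at most $C\sqrt n\,\eps^{r+3}$. Summing gives $|\E G_r|\le C\eps^{r-1}p^{-1/2}$.

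The same lemmas give $\|\nabla G_r\|_2\le C\eps^{r-1}p^{-1/2}$. They bound $\|\partial_k^2G_r(x^{k\to s})\|_2$ by $C\eps^{r-1}/p$ for far $k$ and by $C\eps^rp^{-1/2}$ for near $k$. By Lemma \ref{lem:ES}(i), $\Var G_r\le C\eps^{2r-2}/p$. This proves the two $L^2$ bounds.

For $r=2$, a far index $k$ is isolated. So $\E G_2$ differs from its value at $\bar z$ by at most
\[
Cp\sqrt n\,\eps^4p^{-1/2}+Cn\sqrt n\,\eps^5\le C\eps^2.
\]
Fourth derivatives of $S$ are at most $Z\eta$, so $\E\partial_j^2S(x^{j\to s})-\E G_2=O(\tau^2\eta)=O(\eps^2)$. Applying this also to $\bar z$ and averaging over $s=\bar z_j$, we get $\E\partial_j^2S(x^{j\to s})=2h_j+O(\eps^2)$. The remaining conditions in the definition of size follow from Lemma \ref{lem:der}.
\end{proof}

Integrating the last assertion twice, we obtain for $|s|\le\tau$
\begin{equation}\label{eq:exp}
S(x^{j\to s})=S(x^{j\to0})+sg_j+h_js^2+r_j(s),
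\end{equation}
where $r_j(s)$ has size $C\eps^2s^2$ and $\|r_j'(s)\|_2\le C\eps^2|s|$.

\begin{proposition}\label{prop:mv}
We have
\[
\E S(x)=m+O(n^{-1/2}),\qquad\Var S(x)=v+\sum_j(\E x_j^4-1)h_j^2+O(n^{-1/2}).
\]
\end{proposition}

\begin{proof}
Lemmas \ref{lem:der} and \ref{lem:ES}(i) give $\Var S\le C$ at every regular vector. Pass from $\bar z$ to $x$ in increasing order of the indices. At step $j$, write $\xi$ for either $\bar z_j$ or $x_j$, and use
\[
\Var S=\Var(\E_jS)+\E\Var_jS.
\]
Expand $S$ in $\xi$ with a fourth order remainder. By Proposition \ref{prop:part} and Lemma \ref{lem:der}, $\E_jS$ changes by $O(\eta)$ in $L^2$. Thus $\E S$ and $\Var(\E_jS)$ change by $O(\eta)$. By \eqref{eq:exp},
\[
\E\Var_jS=\E g_j^2+2h_j\,\E\xi^3\,\E g_j+(\E\xi^4-1)h_j^2+O(\eta),
\]
where $g_j$ is evaluated at the current vector. We have $p\eta=n^{-1/2}$ and $\sum h_j^2\le C$. So it remains to show that $\sum_j(\E g_j)^2\le C/n$.

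Let $b^j$ be the vector $\E\nabla S$ just before step $j$. The first of these vectors is $0$. By \eqref{eq:lind} and the refined gradient bound of Lemma \ref{lem:der}, consecutive ones differ by at most $C\eps^2p^{-1/2}=C\eta$ in Euclidean norm. The $j$-th coordinate $b^j_j$ is bounded by the sum of the moduli of the $j$-th coordinates of all these differences. Minkowski's inequality gives $(\sum_j(b^j_j)^2)^{1/2}\le Cp\eta$. Finally, expanding in $\bar z_j$ and using Proposition \ref{prop:part} gives $b^j_j=\E g_j+O(\eta)$.
\end{proof}

\section{Fluctuation for independent entries}\label{sec:stein}

We first prove the normal approximation for regular vectors.

\begin{proposition}\label{prop:stein}
Let $x$ be regular, with $\Var S(x)\ge\sigma_0^2/2$. Let $d$ be the Kolmogorov distance between $S=S(x)$ and the Gaussian law with the same mean and variance. Then
\[
d\le C\delta,\qquad\text{where }\delta=n^{-1/2}+p^{-3/2}\sum_j\E x_j^6.
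\]
\end{proposition}

\begin{proof}
Let $x'$ be an independent copy of $x$. For $t\in[0,1]$ let $y_k=x_k$ with probability $t$, and otherwise let $y_k$ be a further independent copy; these choices are independent over $k$. Put $\omega_k=(x_k,y_k,x_k')$ and
\[
S^j=S(x^{j\to x_j'}),\qquad V_j=S-S^j,\qquad\tilde V_j=S(y^{j\to x_j})-S(y^{j\to x_j'}).
\]
The \emph{swap} of $x_j$ and $x_j'$ preserves the law of $(x_j,x_j',(\omega_k)_{k\ne j})$. It exchanges $S$ and $S^j$ and changes the signs of $V_j$ and $\tilde V_j$. Differentiating $\E\psi(S)S(y)$ in $t$ and using the swap gives a form of the covariance identity of \cite{Ch08}:
\begin{equation}\label{eq:cov}
\Cov(\psi(S),S)=\int_0^1\frac12\sum_j\E\big[(\psi(S)-\psi(S^j))\tilde V_j\big]\,dt.
\end{equation}
In particular, $\Gamma=\frac12\sum_jV_j\tilde V_j$ satisfies $\int_0^1\E\Gamma\,dt=\Var S$. All estimates below are uniform in $t$.

Let $\zeta_j=h_j(x_j^2-x_j'^2)$ and $\nu_j=1+\max(|x_j|,|x_j'|)$. By \eqref{eq:exp},
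\[
V_j=\zeta_j+\theta_j,\qquad\theta_j=(x_j-x_j')g_j+r_j(x_j)-r_j(x_j').
\]
Similarly $\tilde V_j=\zeta_j+\tilde\theta_j$, where a tilde on $\theta_j$ or $g_j$ means evaluation at $y$. Given $\omega_j$, both $\theta_j$ and $\tilde\theta_j$ have size $C\eps\nu_j$, because $\eps\nu_j\le2$.

Choose a constant $B$ with $|h_j|\le Bp^{-1/2}$ for all $j$, and let $M\ge1$ be a parameter. Constants below do not depend on $M$. Put
\[
b(s)=Bp^{-1/2}(1+|s|)^2,\qquad b_j=\max(b(x_j),b(x_j')),\qquad\chi_j=\one\{b_j>M\delta\}.
\]
Then $|\zeta_j|\le b_j$ and $\sum_j\E b_j^3\le C\delta$. It follows that
\begin{equation}\label{eq:sums}
\sum_j\E b_j^2\chi_j\le\frac CM,\qquad\sum_j\E\big[\eps^4\nu_j^4+\eps^2\nu_j^2b_j^2+b_j^4(1-\chi_j)\big]\le CM\delta^2.
\end{equation}

\medskip
\noindent\textbf{Step I: crossing a level.} For $u\in\R$ let $I_j=|\one\{S\le u\}-\one\{S^j\le u\}|$. We claim that
\begin{equation}\label{eq:cross}
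\sum_j\E\big[(|V_j\tilde V_j|+b_j^2\chi_j)I_j\big]\le C(M\delta+d/M).
\end{equation}
Define
\[
U_j=\big(|\tilde\theta_j|+b_j(1-\chi_j)\big)V_j+3b_j\operatorname{sgn}(V_j)(|V_j|-b_j)_+.
\]
We have $|\tilde V_j|\le|\tilde\theta_j|+b_j$. Also $|V_j|+b_j\le3(|V_j|-b_j)$ when $|V_j|>2b_j$. Hence
\begin{equation}\label{eq:split}
|V_j\tilde V_j|+b_j^2\chi_j\le|U_j|+3b_j^2\chi_j\one\{|V_j|\le2b_j\}.
\end{equation}
The variable $U_j$ has the sign of $V_j$ and is odd under the swap. Therefore $\E_jU_j=0$ and
\[
\sum_j\E|U_j|I_j=\sum_j\E\,U_j\big(\one\{S>u\}-\one\{S^j>u\}\big)=2\,\E\,\one\{S>u\}\sum_jU_j.
\]
Given $\omega_j$, the quantity $\operatorname{sgn}(V_j)(|V_j|-b_j)_+$ is a $1$-Lipschitz function of $\theta_j$ that vanishes at $0$. So Lemma \ref{lem:ES}(ii) gives
\[
\tn{U_j}_j\le C\big(\eps^2\nu_j^2+\eps\nu_jb_j+b_j^2(1-\chi_j)\big).
\]
By Lemma \ref{lem:ES}(iii) and \eqref{eq:sums}, $\sum_j\E|U_j|I_j\le C\sqrt M\,\delta$.

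The last term of \eqref{eq:split}, multiplied by $I_j$, is invariant under the swap. At the cost of a factor $2$ we may restrict it to the event $|x_j|\le|x_j'|$. There $b_j=b(x_j')$, and the term vanishes unless $|S-u|\le2b(x_j')$. Now $x_j'$ is independent of $S$, and $\PP(|S-u|\le2b)\le Cb+2d$ for every $b\ge0$. So these terms contribute at most $C\sum_j\E(b_j^3+d\,b_j^2\chi_j)\le C(\delta+d/M)$. This proves \eqref{eq:cross}.

\medskip
\noindent\textbf{Step II: concentration of $\Gamma$.} Put $w_j(s)=h_j^2s^4\one\{b(s)>M\delta\}$ and
\[
\Gamma_0=\Gamma-\frac12\sum_j\big(w_j(x_j)+w_j(x_j')\big).
\]
Write $U\approx U'$ if $U-U'$ is within $C\sqrt M\,\delta$ of a constant in $L^1$. We claim that $\Gamma_0\approx0$.

Since $\|g_j\|_2\le Cp^{-1/2}$, deleting the remainders $r_j$ from $V_j\tilde V_j$ costs $O(\eta)$ in $L^1$ for each $j$. Next,
\[
\sum_j\E\big(\zeta_j^2-w_j(x_j)-w_j(x_j')\big)^2\le C\sum_j\big(p^{-2}+M\delta\,\E b_j^3\big)\le CM\delta^2,
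\]
and the terms in parentheses on the left are independent. Thus
\[
\Gamma_0\approx\frac12\sum_j\Big[(x_j-x_j')^2g_j\tilde g_j+(x_j-x_j')\zeta_j(g_j+\tilde g_j)\Big].
\]
By Lemma \ref{lem:ES}(ii), (iii) and \eqref{eq:sums}, the coefficients of $g_j\tilde g_j$ and of $g_j+\tilde g_j$ may be replaced by their means. With $c_j=h_j\E x_j^3$, so that $|c|\le C$, this gives
\[
\Gamma_0\approx\sum_j(g_j+c_j)(\tilde g_j+c_j).
\]

Now let $\Psi=\langle\nabla S(x)+c,\nabla S(y)+c\rangle$. By \eqref{eq:exp}, $\partial_jS(x)=g_j+2h_jx_j+r_j'(x_j)$, and similarly at $y$. Deleting the remainders again costs $O(\eta)$ for each $j$. By Lemma \ref{lem:ES}(iii), the sum of the terms containing $h_jx_j$ or $h_jy_j$ has variance $O(\eps^2+1/p)=O(1/n)$. Hence $\Gamma_0\approx\Psi$.

Lemma \ref{lem:hess} gives $\|\nabla\Psi\|_2\le Cn^{-1/2}$. The second derivatives of $\Psi$ in $(x_k,y_k)$ are of the forms
\[
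\langle\nabla\partial_k^2S(x),\nabla S(y)+c\rangle\qquad\text{and}\qquad\langle\nabla\partial_kS(x),\nabla\partial_kS(y)\rangle.
\]
By Lemma \ref{lem:der} they are $O(\eps^2)$ in $L^2$, also when $x_k$ and $y_k$ are frozen. Lemma \ref{lem:ES}(i) gives $\Var\Psi\le C(n^{-1}+p\eps^4)\le C/n$, and the claim follows.

\medskip
\noindent\textbf{Step III: Stein's equation.} Let $\varsigma^2=\Var S$ and $u_0\in\R$. Let $\psi$ be the bounded solution of
\[
\varsigma^2\psi'(s)-(s-\E S)\psi(s)=\one\{s\le u_0\}-\Phi\big((u_0-\E S)/\varsigma\big).
\]
The function $(s-\E S)\psi(s)$ is monotone with values in $[-1,1]$; see \cite[Lemma 2.3]{CGS}. Hence $|\psi'|\le C$, and there is a measure $\mu$ of mass at most $C$ such that
\[
|\psi'(s)-\psi'(s')|\le\int|\one\{s\le u\}-\one\{s'\le u\}|\,\mu(du).
\]
In particular $|\psi(S)-\psi(S^j)-\psi'(S)V_j|\le|V_j|\int I_j\,d\mu$. By \eqref{eq:cross}, the integrand in \eqref{eq:cov} equals $\E\psi'(S)\Gamma+O(M\delta+d/M)$.

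Since $S$ is independent of $x_j'$, and $S^j$ has the law of $S$ and is independent of $x_j$,
\[
\Cov(\psi'(S),\Gamma)=\Cov(\psi'(S),\Gamma_0)+\frac12\sum_j\E\big[(\psi'(S)-\psi'(S^j))w_j(x_j)\big].
\]
This is $O(M\delta+d/M)$, by Step II and by \eqref{eq:cross}, because $w_j(x_j)\le b_j^2\chi_j$. Integrating over $t$, we obtain
\[
|\E(S-\E S)\psi(S)-\varsigma^2\E\psi'(S)|\le C(M\delta+d/M).
\]
Taking the supremum over $u_0$ gives $d\le C(M\delta+d/M)$. The choice $M=\max(2C,1)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x$ be given by Lemma \ref{lem:trunc}. Since $\sum_jt_j\le pL$, we have $\PP(x\ne a)\le2L$. By Propositions \ref{prop:part} and \ref{prop:mv},
\[
|\E S(x)-m|+|\Var S(x)-\sigma^2|\le C(n^{-1/2}+L).
\]
We may assume that the right side is at most $\sigma_0^2/2$, since otherwise the theorem is trivial. Proposition \ref{prop:stein} then applies, with $\delta\le n^{-1/2}+2L$. Changing the mean and variance of the Gaussian law to $m$ and $\sigma^2$ costs another $C(n^{-1/2}+L)$.
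\end{proof}

\section{Limiting variance}\label{sec:lim}

In this section the inputs are Gaussian, unless stated otherwise. Constants may depend on $f$, and on $\lambda$ when it is finite.

\subsection{Existence of the limits}

We first reduce to polynomials. Apply Wick's formula to \eqref{eq:W0}. The $q$-th moment of $W-W_0$ is a sum over at most $(2q)^q$ pairings. Each pairing arranges the $q$ factors in cycles of lengths $e\ge2$, and a cycle contributes at most $4^e\eps^{2e}\,2p(2n)^{e-1}\le8^e$. Hence $n^{-1}\E\Tr e^{3c_0|W|}\le C$ for an absolute constant $c_0>0$. By \eqref{eq:grad}, Lemma \ref{lem:D} and the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:poin}
v+2|h|^2=\Var S(z)\le8\,\E\|f'(W)X\|_{(2)}^2\le C\sup_{w\ge-\rho}\big(f'(w)e^{-c_0|w|}\big)^2.
\end{equation}
In the same way, $n^{-1}\Var\Tr f(\mathcal T_n)$ and $(\int f'd\gamma)^2$ obey this bound, with the supremum over $\R$. The square roots of these quantities, as well as $\sqrt v$ and $|h|$, are seminorms in $f$. Moreover, a continuous function of polynomial growth can be approximated by polynomials, uniformly with the weight $e^{-c_0|w|}$ (Bernstein's problem; see \cite[Chapter VI]{Koo}). So it is enough to prove the existence of the limits, and part (ii) of Theorem \ref{thm:var}, for a polynomial $f$.

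\medskip
\noindent\textbf{Case I: $\lambda<\infty$.} This is a counting argument of the kind used in \cite{LSW,KMS}. Expand
\[
\Cov\big(\Tr(AA')^k,\Tr(AA')^l\big)\qquad\text{and}\qquad\sum_j\E\partial_j^2\Tr(AA')^k\;\E\partial_j^2\Tr(AA')^l
\]
by Wick's formula. Split each coincidence of two inputs according to the signs of the corresponding differences of row and column indices. Both quantities become finite sums of non-negative terms. Each term counts the integer points of $[1,n]^{k+l}\times[1,p]^{k+l}$ that lie in a fixed rational subspace and avoid finitely many other fixed subspaces.

The subspace contains $(1,\dots,1)$. So a term that is not identically zero equals $(c+o(1))n^{\dim}$ with $c>0$, where $\dim$ is the dimension of the subspace. By \eqref{eq:poin}, both quantities are $O(n^{k+l+1})$, so $\dim\le k+l+1$. After division by $n^{k+l+1}$ they therefore converge, and so do $\Var S(z)$ and $|h|^2$. The same argument shows that $n^{-1}\Var\Tr f(\mathcal T_n)$ converges.

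\medskip
\noindent\textbf{Case II: $\lambda=\infty$.} Let $\tilde X$ be $X$ with its first $n$ columns set to zero, and let $\tilde W=\rho(\tilde X\tilde X'-\E\tilde X\tilde X')$. The matrices $\rho(X-\tilde X)$ and $\rho(W-\tilde W)$ are the matrices $X$ and $W$ of the case $p=n$, up to zero columns. All moments of their norms $\|\cdot\|_{(q)}$ are therefore bounded. Formula \eqref{eq:grad} also holds for $\tilde W$ and $\tilde X$. Hence, by the Poincar\'e inequality, $S-n^{-1/2}\Tr f(\tilde W)$ has variance $O(\rho^{-2})$.

Up to a relabelling of the inputs,
\[
\tilde W(i,i')=\eps^2\sum_{k=n+1}^p(z_{k-i}z_{k-i'}-\delta_{ii'}).
\]
Call $i-i'$ the step of this entry. The joint cumulant of $e\ge2$ entries with steps $l_1,\dots,l_e$ is $O(p\eps^{2e})$. It vanishes unless $\pm l_1\pm\dots\pm l_e=0$ for some choice of signs. For $e=2$ it equals
\[
n^{-1}\big(1+O(n/p)\big)\big(\one\{l_1=l_2\}+\one\{l_1=-l_2\}\big).
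\]
Up to the error term, this is the covariance of the entries of $\hat{\mathcal T}_n=\mathcal T_n+\sqrt{2/n}\,z_0I$.

Expand $\Cov(\Tr\tilde W^k,\Tr\tilde W^l)$ in cumulants. We obtain a sum over partitions of the $k+l$ factors into blocks of sizes $e\ge2$, with at least one block meeting both traces. Each block imposes a linear relation on the steps. The steps of the first trace also sum to zero. This relation is independent of the others, since some block meets both traces. Allowing $n^2$ choices for the two starting indices, a partition contributes at most
\[
Cn\prod_{\text{blocks}}p\eps^{2e}n^{e-1}=Cn\prod_{\text{blocks}}\rho^{2-e}.
\]
So only pairings survive, and $\Var S(z)=n^{-1}\Var\Tr f(\hat{\mathcal T}_n)+o(1)$. The same expansion for a single trace gives $n^{-1}\E\Tr f'(W)\to\int f'd\gamma$. By Taylor's formula in $z_0$,
\[
\Var S(z)=n^{-1}\Var\Tr f(\mathcal T_n)+2\Big(\int f'd\gamma\Big)^2+o(1).
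\]
Finally, \eqref{eq:duh} and Lemma \ref{lem:mom}(iii) give
\[
2h_j=n^{-1/2}\,\E\Tr f'(W)B_{jj}+O(\sqrt n/p).
\]
We have $B_{jj}=2\eps^2I$ for all but $O(n)$ indices $j$, and $|h_j|\le Cp^{-1/2}$ for all $j$. Hence $|h|^2\to(\int f'd\gamma)^2$. This proves Theorem \ref{thm:var}(ii).

\subsection{Positivity}

For $f(w)=w$, the statistic $S$ equals $\sum_jh_jx_j^2$ plus a constant, with $h_j=\Tr(D_jD_j')/(n\sqrt p)$. Thus
\begin{equation}\label{eq:lin}
v=0,\qquad0\le h_j\le2p^{-1/2},\qquad|h|^2\ge\frac{(p-1)^2}{2p^2}.
\end{equation}
Together with \eqref{eq:poin}, this proves the claims of Theorem \ref{thm:var}(i) for $f$ affine on $(-\sqrt\lambda,\infty)$. Conversely, assume that $v_\lambda(f)=0$. We must show that $f'$ is constant on this interval.

\medskip
\noindent\textbf{Case I: $\lambda<\infty$.} Let $G=S-\sum_jh_jz_j^2$. By the Hermite expansion and the Cauchy--Schwarz inequality,
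\begin{equation}\label{eq:herm}
(\E|\nabla G|^2)^2\le\Var G\cdot\Big(\E|\nabla G|^2+\sum_j\E|\nabla\partial_jG|^2\Big).
\end{equation}
The last factor is bounded, by Lemma \ref{lem:der}. Hence $\E|\nabla G|^2\to0$. By Parseval's identity there is a deterministic $\theta=\theta_n\in[\pi/4,3\pi/4]$ such that $\sum_j\partial_jG\cos j\theta\to0$ in $L^2$.

Let $e=(e^{\ii k\theta})_{k\le n}$ and $e_p=(e^{\ii k\theta})_{k\le p}$, and let $\hat e\in\mathbb C^p$ be $e$ padded with zeros. Let $\langle\cdot,\cdot\rangle_n$ be $n^{-1}$ times the usual inner product, with norm $|\cdot|_n$. If $0\in J$, then $\sum_jD_j\cos j\theta=\operatorname{Re}(ee_p^*)$. By \eqref{eq:grad}, the function
\[
\Theta(x)=\operatorname{Re}\langle f'(W)e,Xe_p\rangle_n-\sum_jh_jx_j\cos j\theta
\]
then satisfies $\Theta(z)\to0$ in probability. This also holds if $0\notin J$. Indeed, the missing term is $\frac12\partial_0S$ at $z_0=0$, in the model that includes the index $0$. It is odd, and its variance is $O(\eps^2)$ by Lemma \ref{lem:der} and the Poincar\'e inequality.

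We now tilt the inputs so that $e$ is nearly an eigenvector of $W$. Fix $t>0$ and a large integer $R$, and put $l=\lfloor n/R\rfloor$. Cut $J$ into $O(R)$ intervals of length at most $l$. Let $P$ be the orthogonal projection onto the span of the restrictions to these intervals of the three sequences $(\cos j\theta)$, $(\sin j\theta)$ and $(h_j\cos j\theta)$. Define
\[
c_j=\frac{\sqrt p}{l}\cos(j\theta)\one\{1\le|j|\le l\},\qquad x=tc+(I-P)z+R^{-1/2}Pz.
\]
For fixed $R$, both $\operatorname{rank}P$ and $|c|$ are bounded in $n$. The density of $x$ with respect to the law of $z$ is at most $R^{\operatorname{rank}P/2}e^{t\langle c,\cdot\rangle}$, so it is bounded in $L^2$. Consequently $\Theta(x)\to0$ in probability too.

In the following estimates $n$ is large, and the constants may depend on $t$ but not on $R$. The matrix $X(c)$ has entries $l^{-1}\cos((i-k)\theta)\one\{1\le|i-k|\le l\}$, so $\|X(c)\|\le2$. Also $\frac2l\sum_{j=1}^l\cos^2j\theta=1+O(1/l)$. Hence each of the vectors
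\[
X(c)e_p-e,\qquad X(c)\hat e-e,\qquad X(c)'e-\hat e
\]
has $O(l)$ bounded coordinates, while its other coordinates are $O(1/l)$.

Each coordinate of $Xe_p$, $X\hat e$ and $X'e$ is a unimodular multiple of a sum $p^{-1/2}\sum x_je^{\pm\ii j\theta}$ over at most two intervals of indices. The complete intervals of our partition contribute nothing to the part coming from $(I-P)z$. So each such coordinate has variance $O(1/R)$. With
\[
H=\begin{pmatrix}0&X\\X'&0\end{pmatrix},\qquad w=\begin{pmatrix}e\\\hat e\end{pmatrix},
\]
evaluated at $x$, we conclude that
\begin{equation}\label{eq:weyl}
\E|(H-t)w|_n^2+\E|Xe_p-te|_n^2\le C/R.
\end{equation}

The matrix $P$ is block diagonal, with blocks of rank at most $3$. So the covariance matrix $\Sigma$ of $x$ satisfies $\sum_{j,k}|\Sigma_{jk}|\le Cp$. By Wick's formula and $\|X(c)\|\le2$, we get $\|\E H^{2q}\|\le C_q$ for every $q$, uniformly in $R$.

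Let $\psi(s)=f'(\rho(s^2-1))$. Then $\psi(H)$ is block diagonal with first block $f'(W)$. For some $q$ we have $|\psi(s)-\psi(t)|^2\le C|s-t|(1+s^2)^q$. The spectral theorem, the Cauchy--Schwarz inequality and \eqref{eq:weyl} now give
\[
\E|f'(W)e-\psi(t)e|_n^2\le CR^{-1/2}.
\]
Moreover
\[
\sum_jh_jx_j\cos j\theta=t\ell+R^{-1/2}\sum_jh_jz_j\cos j\theta,\qquad\ell=\sum_jh_jc_j\cos j\theta.
\]
Therefore $\E|\Theta(x)-t(\psi(t)-\ell)|\le CR^{-1/4}$. Since $\Theta(x)\to0$ in probability,
\[
\limsup_n|\psi(t)-\ell|\le CR^{-1/4}.
\]
The number $\ell$ does not depend on $t$. Apply the last bound to two values of $t$ and let $R\to\infty$. It follows that $f'(\sqrt\lambda(t^2-1))$ is constant for $t>0$, as required.

\medskip
\noindent\textbf{Case II: $\lambda=\infty$.} By part (ii), $G=n^{-1/2}\Tr f(\mathcal T_n)$ has variance tending to $0$. The matrix $\mathcal T_n$ is the matrix $X$ of type (I) with $p=n$ and $0\notin J$. We have $\partial_jG=n^{-1}\Tr f'(X)D_j$. Lemma \ref{lem:D} and \eqref{eq:duh} give $\E|\nabla G|^2\le C$ and $\E|\nabla\partial_jG|^2\le C/n$, so \eqref{eq:herm} yields $\E|\nabla G|^2\to0$. Choose $\theta$ as before. Since
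\[
\sum_j\partial_jG\cos j\theta=\langle e,f'(X)e\rangle_n-n^{-1}\Tr f'(X),
\]
we obtain $\langle e,f'(X)e\rangle_n\to\int f'd\gamma$ in probability.

Use the same tilt, now with $h=0$ and any $t\in\R$. The estimates above hold with $H=X$, $w=e$ and $\psi=f'$. They give $|f'(t)-\int f'd\gamma|\le CR^{-1/4}$ for every large $R$. So $f'$ is constant, and the proof of Theorem \ref{thm:var} is complete. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Uniform integrability gives $L\to0$ as $p\to\infty$. Bounded moments of order $q\in(4,6]$ give $L\le Cp^{-(q-4)/4}$.

(i) By Theorem \ref{thm:var} and the compactness of $[1,\infty]$, we have $\liminf_n\inf_{p\ge n}v>0$. Since $\sigma^2\ge v$, Theorem \ref{thm:main} applies.

(ii) If $p<n$, replace $T$ by $T'$. This changes the statistic by the constant $(n-p)\phi(0)$ and changes the normalizations by convergent factors. So assume $p\ge n$. The functions $f_n(w)=\phi(\rho^2+\rho w)$ lie in a common class $\mathcal F_{N'}$. They converge to $f(w)=\phi(\lambda+\sqrt\lambda w)$ in the weighted seminorm on the right of \eqref{eq:poin}. Hence
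\[
\sigma^2\to v_\lambda(f)+(\kappa-1)u_\lambda(f).
\]
By Theorem \ref{thm:var}(i), this limit vanishes exactly in the stated cases. In those cases the centred statistic is identically zero. In all other cases Theorem \ref{thm:main} applies. If all moments are bounded, then $\PP(x\ne a)=O(p^{-r})$ for every $r$ in Lemma \ref{lem:trunc}. Proposition \ref{prop:mv} then gives $\E S(a)=m+O(n^{-1/2})$.
\end{proof}

\section{Optimality of the bounds}\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $\xi$ be the difference of two independent copies of $a_1^2$, so that $\E\xi^2=\infty$. By Fatou's lemma, $s^{-2}\E(1-\cos s\xi)\to\infty$ as $s\to0$. By \eqref{eq:lin}, for every $t\ne0$,
\[
|\E e^{\ii tS(a)}|^2=\prod_j\E\cos(th_j\xi)\le\exp\Big(-\sum_j\E(1-\cos th_j\xi)\Big)\to0.
\]
This rules out tightness for any centring.

For the other parts we use the following observation. Let $\xi_j$ be i.i.d.\ with
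\[
\log\E e^{\ii t\xi_1}=-t^2/2+(\alpha+o(1))t^\beta\qquad(t\downarrow0),
\]
where $\alpha\ne0$ and $2<\beta\le3$. Let $Y=\sum c_j\xi_j$ have at most $2r$ terms, with $0\le c_j\le Cr^{-1/2}$ and $\sum c_j^2=1$. Then $\sum c_j^\beta$ is of exact order $r^{1-\beta/2}$. As $r\to\infty$, uniformly for $t\in[1,2]$,
\[
\E e^{\ii tY}-e^{-t^2/2}=(\alpha+o(1))t^\beta e^{-t^2/2}\sum_jc_j^\beta.
\]
Take $\psi(y)=\int\chi(t)e^{\ii ty}dt$, where $\chi\ge0$ is smooth, non-zero and supported in $[1,2]$. Then $|\E\psi(Y)-\int\psi\,d\Phi|\ge cr^{1-\beta/2}$ for large $r$. The left side is at most $\|\psi'\|_{L^1}$ times the Kolmogorov distance between $Y$ and $\Phi$. So this distance is at least $c'r^{1-\beta/2}$.

(ii) By \eqref{eq:lin}, $(S(a)-m)/\sigma$ is such a sum, with $r=p$ and $\xi_j=(a_j^2-1)/\sqrt{\E a_1^4-1}$. For Gaussian inputs the expansion holds with $\beta=3$, because the third cumulant of $\xi_1$ is non-zero. In the other case $\xi_1$ is bounded below and $\PP(\xi_1>s)\sim bs^{-\beta}$, with $b>0$ and $\beta=q/2\in(2,3)$. The expansion then holds with
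\[
\alpha=b\beta\int_0^\infty\Big(e^{\ii s}-1-\ii s+\frac{s^2}2\Big)s^{-\beta-1}\,ds=b\beta\,\Gamma(-\beta)e^{-\ii\pi\beta/2}\ne0.
\]

(iii) Fix $n$ and let $p\to\infty$. The cumulant estimates of Section \ref{sec:lim} show that $W(z)$ converges in law and in moments to $\hat{\mathcal T}_n$. Moreover
\[
\Tr\hat{\mathcal T}_n^2=\sum_{l=0}^{n-1}2(1-l/n)z_l^2.
\]
For Gaussian inputs, $m$ and $\sigma^2$ are the exact mean and variance of $S$. So $(S(a)-m)/\sigma$ converges in law to a sum of the above form with $r=n$ and $\beta=3$, and the bound follows.
\end{proof}

\end{document}
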